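# A short unified convergence proof for surrogate-based cooperative optimization with distance-based exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

García-García, García-Ródenas and Codina (2020) showed that a group of cooperating surrogate-based algorithms, keeping all its samples, converges to the global minimum of a continuous function on a compact set if one member explores enough. That member must generate infinitely many points and measure exploration by the Euclidean distance to a set of samples containing its own earlier points. It may use a *hard* criterion, with distance factors that do not tend to zero, or a *soft* criterion, with weights between two positive constants. The original analysis treats these cases by two different arguments by contradiction. This note gives one direct proof of both, under the same assumptions. It consists of one inequality and one count, and uses no subsequence, induction or auxiliary convergence theorem. The same count gives a finite-budget error bound for Lipschitz objectives. The ingredients are classical, and the contribution is the simplification.

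**Keywords** Cooperative optimization · Surrogate-based optimization · Black-box function · Global convergence · Weak greedy sampling

## 1 Introduction

When each evaluation of an objective function requires a long simulation, sample points are commonly chosen with the help of a cheap surrogate model and evaluated in parallel. García-García et al. (2020) let several algorithms of this kind, called *Sequential Multi-point Infill Sampling Algorithms* (SMISAs), share their samples. Their main theoretical result, stated as their Theorems 2 and 3, is that a single sufficiently explorative SMISA makes the whole group converge, whatever its partners do.

This note reduces the proof of that result to one line. Let $y_n$ be the $n$th point of the explorative SMISA, $Z_n$ the set of samples from which it measures distance, $X^\infty$ the set of all samples of the group, and $d_Z$ the distance to $Z$. Under the assumptions of either theorem, recalled in Sect. 4, every feasible point $x$ satisfies

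$$\gamma_n\, d_{X^\infty}(x)\;\le\; d_{Z_n}(y_n)\;\longrightarrow\;0,\qquad\text{with }\limsup_{n\to\infty}\gamma_n>0 .$$

The inequality is read off the sampling criterion. The limit holds because each cell of a finite grid can be entered for the first time only once. Hence $d_{X^\infty}(x)=0$, and the samples are dense.

Section 2 reviews earlier arguments. Section 3 fixes the framework, Sect. 4 states the results, and Sect. 5 concludes. Complete proofs are in "Appendix 1", and "Appendix 2" compares them with their predecessors.

## 2 Prior research

The problem under study is

$$\underset{x\in\mathcal D}{\text{Minimize}}\; f(x), \tag{1}$$

where $\mathcal D\subset\mathbb R^\nu$ is nonempty and compact and $f$ is continuous on $\mathcal D$. At this level of generality, convergence is established through density of the samples (Törn and Žilinskas 1989). The density arguments closest to ours fall into three groups.

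- *Empty-ball arguments.* The hard criterion and the condition $\limsup\beta_n>0$ come from the CORS method of Regis and Shoemaker (2005), parallelized in Regis and Shoemaker (2007). García-García et al. (2020) treat cooperation and the soft criterion. They suppose that some ball is never sampled, pass to a subsequence and contradict compactness, in a different way for each criterion.

- *Vanishing-criterion arguments.* For expected improvement, Vazquez and Bect (2007) show that the maximum of the criterion tends to zero along a subsequence, whereas an empty ball would keep it away from zero. They also use the fact that, in a compact set, new points come arbitrarily close to earlier ones. Chen and Lam (2023) give an axiomatic version of this approach.

- *Greedy packing arguments.* Gonzalez (1985) analyzes farthest-point selection by the pigeonhole principle. Pronzato and Zhigljavsky (2021, Theorem 3.6) give a short proof for the relaxed rule in which *every* new point achieves a fixed fraction of the largest possible distance. They bound the separation of the whole design by induction. Such a bound can fail under cooperation, since a partner may sample arbitrarily close to an old point. Kim et al. (2026, Proposition 2) bound the fill distance when greedy packing steps are randomly interleaved with arbitrary queries.

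Our proof takes its plan from the second group and the pigeonhole principle from the first and third. Its inequality is a *weak greedy* condition, in the spirit of Temlyakov (2000) and Binev et al. (2011). Kanagawa and Hennig (2019) reduce a weighted criterion to such a condition in Bayesian quadrature. None of these ideas is claimed as new.

## 3 The cooperative optimization framework

This section recalls the parts of the framework of García-García et al. (2020) on which convergence depends.

### 3.1 Hard and soft infill sampling criteria

A SMISA combines two functions on $\mathcal D$. The *exploitation measure* $w_X$ is computed from a surrogate model fitted on the evaluated points $X$. Its construction plays no role here. The *exploration measure* in both convergence theorems is

$$d_Z(x)=\inf_{z\in Z}\|x-z\|_2 . \tag{2}$$

Given a finite reference set $Z_n$ and the current $w_X$, a SMISA with the **hard** criterion takes its $n$th point $y_n$ to be a solution of

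$$\underset{y\in\mathcal D}{\text{Maximize}}\; w_X(y)\quad\text{subject to}\quad d_{Z_n}(y)\ge\varepsilon_n . \tag{3}$$

With the **soft** criterion, $y_n$ is a solution of

$$\underset{y\in\mathcal D}{\text{Maximize}}\; d_{Z_n}(y)\,w_X(y). \tag{4}$$

### 3.2 Coordination of the algorithms

The cooperative algorithm starts from a nonempty finite design $X^0\subseteq\mathcal D$. In cycle $t=0,1,\dots$, the SMISAs take turns generating finitely many points of $\mathcal D$. Each reference set is drawn from $X^t$ and the points already generated in that cycle, by any SMISA. The new points are then evaluated and added to $X^t$ to form $X^{t+1}$. As in the original convergence analysis, no point is discarded. Thus

$$Z_n\subseteq X^{t+1}\subseteq X^\infty:=\bigcup_{u\ge0}X^u\qquad\text{if $y_n$ is generated in cycle } t. \tag{5}$$

**Definition 1** (*Convergence*) The cooperative algorithm *converges to the global minimum* if its best observed value $f_t=\min_{x\in X^t}f(x)$ tends to $f^*=\min_{x\in\mathcal D}f(x)$.

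## 4 Convergence analysis

The next two statements are Theorems 2 and 3 of García-García et al. (2020). The symbols $y_n$, $Z_n$, $\varepsilon_n$ and $w_X$ refer to one particular SMISA. No condition is placed on how the others choose their points.

**Theorem 1** (Case a: hard criterion) *Let $f$ be continuous on the compact set $\mathcal D$. Assume that some SMISA uses criterion (3) and that:*

1. *its exploration measure is (2);*
2. *$\varepsilon_n=\beta_n\Delta_n$, where $\Delta_n=\max_{x\in\mathcal D}d_{Z_n}(x)$, $0\le\beta_n<1$ and $\limsup_{n\to\infty}\beta_n>0$;*
3. *$\{y_1,\dots,y_{n-1}\}\subseteq Z_n$ for every $n$;*
4. *its sequence $y_1,y_2,\dots$ is infinite.*

*Then $X^\infty$ is dense in $\mathcal D$ and the cooperative algorithm converges to the global minimum.*

**Theorem 2** (Case b: soft criterion) *Let $f$ be continuous on the compact set $\mathcal D$. Assume that some SMISA uses criterion (4) and that:*

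1. *its exploration measure is (2);*
2. *there are constants $m,M$ with $0<m<w_X(x)<M$ for all $x\in\mathcal D$ and all $X\subset\mathcal D$;*
3. *$\{y_1,\dots,y_{n-1}\}\subseteq Z_n$ for every $n$;*
4. *its sequence $y_1,y_2,\dots$ is infinite.*

*Then $X^\infty$ is dense in $\mathcal D$ and the cooperative algorithm converges to the global minimum.*

*Proof* Both theorems are proved together in "Appendix 1". □

The two cases differ only in the value of one factor:

$$\gamma_n=\beta_n\ \text{ in Case a},\qquad \gamma_n=m/M\ \text{ in Case b}. \tag{6}$$

Keeping track of the number of cells in the proof gives a bound on the fill distance $h_t=\max_{x\in\mathcal D}d_{X^t}(x)$. This bound is not needed for the theorems.

**Corollary 1** (Finite budget) *Let $\mathcal D$ lie in a cube of side $L>0$. Make the assumptions of Theorem 1 or of Theorem 2, omitting the condition $\limsup\beta_n>0$.*

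1. *Let $c>0$ and let $k\ge1$ be an integer. If cycles $0,\dots,t-1$ contain more than $k^\nu$ steps $n\ge2$ with $\gamma_n\ge c$, then*

$$h_t\le\frac{L\sqrt\nu}{c\,k}. \tag{7}$$

   *If $f$ is also $\Lambda$-Lipschitz, then $f_t-f^*\le\Lambda L\sqrt\nu/(ck)$.*

2. *The cooperative algorithm converges to the global minimum whenever*

$$\sup_{0<c\le1}\;c^\nu\,\#\{n\ge2:\gamma_n\ge c\}=\infty . \tag{8}$$

*Proof* This is given at the end of "Appendix 1". □

Condition (8) holds if $\limsup\beta_n>0$, since one of the counts is then infinite. It also holds for some factors tending to zero, such as $\beta_n=(n+1)^{-a}$ with $0<a<1/\nu$.

## 5 Conclusions and future research

Under the assumptions of Theorems 1 and 2, the hard and soft criteria converge for the same reason. The distance from a new point to its reference set tends to zero, yet it dominates $\gamma_n$ times the distance from any feasible point to the samples. Cooperation enters only through the inclusion $Z_n\subseteq X^\infty$.

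Like the original theorems, these results assume that all samples are kept and that one SMISA uses the measure (2). They do not cover pruning, or a group that uses only the correlation-based measure of the EGO-PEI algorithm. Those settings would need further arguments.

## Appendix 1: Proofs

**Theorems 1 and 2.**

*Proof* Let $x\in\mathcal D$ and $n\ge2$, so that $Z_n$ is nonempty. With $\gamma_n$ as in (6),

$$\gamma_n\,d_{X^\infty}(x)\;\le\;\gamma_n\,d_{Z_n}(x)\;\le\;d_{Z_n}(y_n). \tag{9}$$

The first inequality holds because $Z_n\subseteq X^\infty$. The second follows from the choice of $y_n$:

- Case a: $\;\beta_n\,d_{Z_n}(x)\le\beta_n\Delta_n\le d_{Z_n}(y_n)$.
- Case b: $\;m\,d_{Z_n}(x)\le w_X(x)\,d_{Z_n}(x)\le w_X(y_n)\,d_{Z_n}(y_n)\le M\,d_{Z_n}(y_n)$.

Given $\eta>0$, partition the bounded set $\mathcal D$ into finitely many cells of diameter at most $\eta$. If $d_{Z_n}(y_n)>\eta$, then by assumption 3 none of $y_1,\dots,y_{n-1}$ lies in the cell of $y_n$. This happens at most once per cell, so $d_{Z_n}(y_n)\to0$.

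Since $\limsup\gamma_n>0$, (9) gives $d_{X^\infty}(x)=0$. Thus $X^\infty$ is dense in $\mathcal D$. The values $f_t$ decrease to $\inf_{X^\infty}f$, which equals $f^*$ by continuity. □

**Corollary 1.**

*Proof* (1) Cutting the cube into $k^\nu$ equal subcubes partitions $\mathcal D$ into at most $k^\nu$ cells of diameter at most $\eta=L\sqrt\nu/k$. By the count above, at most $k^\nu$ steps have $d_{Z_n}(y_n)>\eta$. So one of the steps in the statement has $d_{Z_n}(y_n)\le\eta$, and for this step $Z_n\subseteq X^t$ by (5). The second inequality in (9) gives

$$c\,d_{X^t}(x)\le\gamma_n\,d_{Z_n}(x)\le\eta\qquad\text{for all }x\in\mathcal D,$$

which is (7). For the Lipschitz bound, evaluate $f$ at a point of $X^t$ nearest to a global minimizer.

(2) Given $A>0$, use (8) to choose $c\in(0,1]$ such that more than $((A+1)/c)^\nu$ steps $n\ge2$ have $\gamma_n\ge c$. The integer $k=\lceil A/c\rceil$ is at most $(A+1)/c$, so part 1 gives $h_t\le L\sqrt\nu/A$ for all large $t$. Hence $h_t\to0$, the set $X^\infty$ is dense, and $f_t\to f^*$ as before. □

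## Appendix 2: Comparison with earlier proofs

Table 1 lists the devices used by the closest arguments. Rows three and four concern related statements, not Theorems 1 and 2 themselves.

**Table 1** Structure of the arguments

| Argument | Scope | Devices |
|---|---|---|
| García-García et al. (2020), Eqs. (23)–(31) | Case a | Contradiction, empty ball, subsequence, disjoint balls, finite subcover, pigeonhole |
| García-García et al. (2020), Eqs. (32)–(37) | Case b | Contradiction, empty ball, convergent subsequence, Cauchy estimate |
| Vazquez and Bect (2007) | Expected improvement, one algorithm | Contradiction, empty ball, convergent subsequence |
| Pronzato and Zhigljavsky (2021), Theorem 3.6 | Factors bounded away from zero, no partners | Induction on the separation radius, pigeonhole |
| Appendix 1 | Cases a and b | Inequality (9), pigeonhole |

Two choices account for the saving. First, the limit $d_{Z_n}(y_n)\to0$ is proved for the whole sequence and without reference to the criterion. No indices have to be selected, and the two cases need no separate compactness arguments.

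Second, the comparison in (9) is made with the fixed set $X^\infty$. The sets $Z_n$ therefore need not be nested, and the partners' points need no bookkeeping. This choice also settles two details of the original proofs, neither of which affects the truth of the theorems.

1. The empty balls in Eqs. (23) and (32) of García-García et al. (2020) are required to avoid only $X^0$ and the points of the distinguished SMISA. Since $Z_n$ may contain partners' points, their lower bounds (24) and (36) need a ball that avoids all of $X^\infty$.

2. Those proofs assert density of the generated points without $X^0$. If $\mathcal D$ has no isolated points, this follows from density of $X^\infty$, because $X^0$ is finite. Otherwise it can fail. For $\mathcal D=[0,1]\cup\{2\}$ and $2\in X^0\subseteq Z_n$, a single hard SMISA with $\beta_n=1/2$ never generates the point $2$.
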